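# The Price of Space-Filling Designs in the Calibration of Imperfect Computer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory of Tuo and Wu (2015) for $L_2$ calibration takes the emulation error to be negligible. We ask how many computer runs efficiency really needs. The computer model is deterministic, has Hölder smoothness $s>2$ in $d$ control variables and $q$ calibration parameters, and is run on a one-stage design. The true process has Sobolev smoothness above $d/2$. When $D=d+q\ge3$, the minimax error due to $N$ runs on a random Latin hypercube or a uniform random sample is of order $N^{-(s-1)(2s+D)/\{D(2s+q)\}}$. No design whose points are at least a constant times $N^{-1/D}$ apart does better. This rate permits efficient calibration with polynomially fewer runs than the emulator conditions of Tuo and Wu demand. Designs made of small clusters need polynomially fewer still. For $s\ne1+q/2$, we find the optimal rate as a function of the minimum distance required between runs.

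## 1. Introduction

Calibration draws on two experiments. A physical experiment gives $n$ noisy measurements of a system. A computer experiment gives $N$ exact evaluations of a model for that system, at chosen values of the control variables and the unknown parameters. Since Kennedy and O'Hagan (2001), it has been customary to allow the model to be imperfect, so that no parameter value reproduces the system. The computer runs are usually spread evenly over the input space, for example by a Latin hypercube (McKay, Beckman and Conover, 1979) or a maximin distance design (Johnson, Moore and Ylvisaker, 1990).

Tuo and Wu (2015) take as their target the parameter minimizing the $L_2$ distance between system and model. They construct an estimator that is semiparametric efficient under normal errors. The computer experiment enters only through their conditions C1–C2, which ask for an emulator that matches the model and its parameter gradient uniformly to within $o_p(n^{-1/2})$. Zhang and Wang (2024) also treat emulation error as negligible in their extension to Sobolev norms. This leaves open how far the conditions can be weakened, and whether the usual designs suit the task.

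The closest results come from numerical analysis. Bakhvalov (1959) found the gain from randomization in integrating a smooth function. Heinrich and Sindambiwe (1999) did so for integrals depending on a parameter, using multilevel Monte Carlo with no restriction on the design. Krieg, Novak and Sonnleitner (2022) showed that, for integration and approximation of Sobolev functions, uniform random points lose at most a logarithm against the best randomized design. In statistics, clustered designs are known to help in estimating covariance parameters (Zhu and Stein, 2005), and sequential designs have been developed for calibration (Damblin et al., 2018; Sürer, 2026).

We show that spreading the runs evenly has a polynomial cost in calibration, even among one-stage designs. Let the model have Hölder smoothness $s>2$ in $d$ control variables and $q$ parameters, and put $D=d+q$. Three exponents arise:

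$$
\kappa_{\rm em}=\frac{D}{2(s-1)},\qquad
\kappa_{\rm sf}=\frac{D(2s+q)}{2(s-1)(2s+D)},\qquad
\kappa_{\rm opt}=\max\Big\{\frac{D}{2s-2+d},\frac{q}{2(s-1)}\Big\}.
\tag{1.1}
$$

They always satisfy $\kappa_{\rm em}>\kappa_{\rm sf}>\kappa_{\rm opt}$. Under the regularity conditions of Section 2, and with all requirements understood uniformly over the model class, the following hold.

- Condition C2 requires $N\gg n^{\kappa_{\rm em}}$.
- With a random Latin hypercube or uniform random sample and $D\ge3$, efficient calibration is possible exactly when $N\gg n^{\kappa_{\rm sf}}$. Maximin distance designs cannot do with fewer runs.
- With a free choice of one-stage design and $s\ne1+q/2$, it is possible exactly when $N\gg n^{\kappa_{\rm opt}}$.

The last statement adapts the ideas of Heinrich and Sindambiwe to a nonlinear target. Our main contributions are the second statement and the exact interpolation between the two as the required distance between runs varies.

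The exponent $\kappa_{\rm sf}$ has a simple explanation. Calibration depends on the $\theta$-gradient of an integral over $x$. Runs at spacing $r$ cannot resolve wiggles of height $r^s$ in the model, and these act as noise although the model is deterministic. What remains resembles estimating a derivative in $q$ dimensions at noise level $r^s$, for which the rate is $(r^{2s}/N)^{(s-1)/(2s+q)}$ (Stone, 1980). Nearby runs can cancel this noise. A random design does contain nearby runs, and the key step is to show that they are too few to help.

Section 2 states the problem. Lower bounds are proved in Section 3 and matching procedures are built in Section 4. Section 5 derives the run sizes needed for efficiency, and Section 6 discusses what remains open.

## 2. Calibration with Finitely Many Computer Runs

Let $\Omega=[0,1]^d$ and $\Theta=[0,1]^q$, and write $z=(x,\theta)$. The physical data are
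$$y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n.$$
The computer model is an unknown function $f$ on $\Omega\times\Theta$. A dot denotes the gradient in $\theta$. Define
$$
Q(\theta)=\int_\Omega\{\zeta(x)-f(x,\theta)\}^2dx,\qquad
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}Q(\theta),\qquad V=\nabla^2Q(\theta^*).
$$

Put $m=\lceil s\rceil-1$. The space $C^s$ consists of functions whose derivatives of order $m$ are Hölder continuous with exponent $s-m$. We use three conditions.

- **A1:** The $x_i$ are i.i.d. uniform on $\Omega$. Independently of them, the $e_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
- **A2:** $\|\zeta\|_{H^\mu(\Omega)}\le L$ and $\|f\|_{C^s(\Omega\times\Theta)}\le L$, where $\mu>d/2$ and $s>2$.
- **A3:** $\theta^*$ is at distance at least $1/L$ from the boundary of $\Theta$, and $Q(\theta)-Q(\theta^*)\ge|\theta-\theta^*|^2/L$ on $\Theta$.

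Condition A1 is assumed throughout. Let $\mathcal P(L)$ be the set of pairs $(\zeta,f)$ satisfying A2–A3. A pair is *regular* if it lies in some $\mathcal P(L)$, and *imperfect* if $Q(\theta^*)>0$. Procedures may depend on $s,\mu,L$. The letters $c,C$ denote positive constants that do not depend on $n$, $N$ or the separation $\delta$ below.

We call an estimator *efficient* if, uniformly over $\mathcal P(L)$,
$$
\hat\theta-\theta^*=\ell_n(\zeta,f)+o_p(n^{-1/2}),\qquad
\ell_n(\zeta,f)=\frac2nV^{-1}\sum_{i=1}^ne_i\dot f(x_i,\theta^*).
\tag{2.1}
$$
This is the expansion in Theorem 1 of Tuo and Wu (2015), apart from a sign that does not affect the limit law.

### 2.1. Designs and Rates

A *one-stage design* is a possibly random set $Z=\{z_1,z_2,\dots\}$ of at most $N$ points, chosen before any output of $f$ is seen. An estimator may use the physical data, the values of $f$ on $Z$, and the randomization that generated $Z$. We consider two kinds of design.

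- **B1 ($\delta$-separated):** Distinct points of $Z$ are always at distance at least $\delta$. Every design is $0$-separated.
- **B2 (diffuse):** $Z$ has $N$ points, and any $k$ of them have a joint density bounded by $A^k$, for all $k\le N$ and a fixed constant $A$.

A maximin distance design satisfies B1 with $\delta\asymp N^{-1/D}$. A uniform random sample satisfies B2 with $A=1$.

A random Latin hypercube divides each axis into $N$ equal strata. It assigns them to the points by independent random permutations, one per axis, and places each coordinate uniformly in its stratum. The joint density of $k$ points is at most $\{N^k(N-k)!/N!\}^D\le e^{kD}$, so B2 holds with $A=e^D$.

Put $\gamma=1/(2m+4)$. For $0\le\delta\le\gamma N^{-1/D}$, define
$$
\psi_N(\delta)=N^{-(s-1+d/2)/D}+N^{-(s-1)/q}+\Big(\frac{\delta^{2s}}N\Big)^{(s-1)/(2s+q)},
\tag{2.2}
$$
and let
$$\psi^{\rm sf}_N=N^{-(s-1)(2s+D)/\{D(2s+q)\}}.$$
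Then $\psi_N(\delta)\asymp\psi_N^{\rm sf}$ when $\delta\asymp N^{-1/D}$.

For comparison, no emulator recovers $\dot f$ in the uniform norm at a rate faster than $N^{-(s-1)/D}$ over a Hölder ball. Among $2N$ disjoint cubes of side of order $N^{-1/D}$, one is missed with probability at least $1/2$, and a bump placed there goes unseen. This gives the exponent $\kappa_{\rm em}$ for C2.

The rates $N^{-(s-1)/D}$, $\psi_N^{\rm sf}$ and $\psi_N(0)$ are of order $N^{-(s-1+d\omega)/D}$ with, respectively,
$$\omega=0,\qquad \omega=\frac{s-1}{2s+q},\qquad \omega=\min\Big\{\frac12,\frac{s-1}q\Big\}.$$
These values are strictly increasing, which proves the ordering of the exponents (1.1).

## 3. Lower Bounds for the Calibration Error

The lower bounds hold near every regular imperfect pair, even when the true process is known. Fix such a pair $(\zeta_0,f_0)$, with $L_2$ projection $\theta_0$. In this section $\zeta=\zeta_0$, and $f$ ranges over
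$$\mathcal B=\{f:\|f-f_0\|_{C^s}\le\rho\}.$$

Write $Q_f$ for the corresponding criterion. It is close to $Q_{f_0}$ in $C^2$ when $\rho$ is small. We therefore fix any $\rho>0$ small enough that all these pairs lie in one class $\mathcal P(L)$, and all the minimizers lie in a ball $U_0$ about $\theta_0$ on which the eigenvalues of $\nabla^2Q_f$ belong to $[1/C_0,C_0]$. Then
$$
C_0^{-1}|\nabla Q_f(\theta_1)|\le|\theta^*-\theta_1|\le C_0|\nabla Q_f(\theta_1)|,\qquad\theta_1\in U_0.
\tag{3.1}
$$

For $\theta_1$ near $\theta_0$, put $\Delta=\zeta_0-f_0(\cdot,\theta_1)$. By imperfection and continuity, there is a fixed cube $\Omega_0\subset\Omega$ on which $\Delta$ has one sign and $|\Delta|\ge c$. Fix a smooth nonzero function $\chi\ge0$ supported inside $\Omega_0$. Fix also a smooth $\varphi$ supported in $(-1,1)^q$, with $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$.

### 3.1. Hiding a Perturbation in a Random Computer Model

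Let $\xi_l$ be independent variables with density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density has a derivative with squared $L_2$ norm $\pi^2/4$. Since squared Hellinger distances are subadditive over products,
$$
{\rm TV}(\xi,\xi+t)\le\tfrac\pi2|t|
\tag{3.2}
$$
for every vector $t$, where $|t|$ is the Euclidean norm.

**Lemma 1.** *There are a cube $U$ centered at $\theta_0$ and positive constants $\bar r,K,c_1$ with the following property. Let $\theta_1\in U$ and $0<r\le\bar r$. Let $w=\sum_l\xi_lw_l$ be a finite, possibly empty, sum with nonrandom $w_l$, and let $g$ be nonrandom. Suppose that:*

*(a) $g(\cdot,\theta_1)=0$ and $\|g\|_{C^s}\le\rho/4$, and always $\|w\|_{C^s}\le\rho/4$ and $\|w\|_{C^1}\le r^{s-1}$;*

*(b) $w(x,\cdot)$ and $w(x',\cdot)$ are independent whenever $|x-x'|_\infty>2r$;*

*(c) $\beta:=|\int\Delta(x)\dot g(x,\theta_1)dx|\ge Kr^{s-1+d/2}$;*

*(d) there is a vector $t=t(Z)$ with $\sum_lt_lw_l=g$ on $Z$ and $E\min(1,|t|)\le1/8$.*

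*Then there is a nonrandom $f_1\in\mathcal B$ such that all realizations of $f_1+w$ and $f_1+w+g$ lie in $\mathcal B$, and every estimator satisfies $P(|\hat\theta-\theta^*|\ge c_1\beta)\ge1/4$ at one of these realizations.*

*Proof.* All integrals are over $x$ at $\theta=\theta_1$. Let $f_1=f_0+\chi(x)a^{\rm T}(\theta-\theta_1)$, where
$$2a\int\Delta\chi=\nabla Q_{f_0}(\theta_1)+2E\int w\dot w.$$
If $U$ and $\bar r$ are small, then $\|f_1-f_0\|_{C^s}\le\rho/2$. Hence $f=f_1+w+\tau g$ lies in $\mathcal B$ for $\tau=0,1$. Moreover,
$$
\nabla Q_f(\theta_1)=-2\int(\Delta-w)(\dot f_1+\tau\dot g+\dot w)=-2\tau\int\Delta\dot g+R_\tau,
$$
and the choice of $a$ gives $ER_\tau=0$.

The integrand differs from a nonrandom function by at most $Cr^{s-1}$. By (b), $E|R_\tau|^2\le Cr^{2s-2+d}$. For large $K$, it follows that $|R_\tau|\le\beta/(2C_0^2)$ with probability at least $7/8$. On this event, (3.1) gives
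$$|\theta^*-\theta_1|\le\frac{\beta}{2C_0}\ \text{ if }\tau=0,\qquad|\theta^*-\theta_1|\ge\frac\beta{C_0}\ \text{ if }\tau=1.$$

Condition on the physical data and the design randomization, whose laws do not involve $f$. By (d), changing $\tau$ from 0 to 1 affects the outputs in the same way as replacing $\xi$ by $\xi+t$. By (3.2), the two laws of the data are within $\pi/16<1/4$ in total variation.

Consider the test that declares $\tau=1$ when $|\hat\theta-\theta_1|>3\beta/(4C_0)$. Its two error probabilities sum to at least $3/4$. It can err only if the bound on $R_\tau$ fails or $|\hat\theta-\theta^*|\ge\beta/(4C_0)$. The probabilities of the last event under $\tau=0$ and $\tau=1$ thus sum to at least $1/2$. This proves the lemma with $c_1=1/(4C_0)$. ∎

### 3.2. Separated and Diffuse Designs

**Theorem 1.** *There is $c>0$ such that, for all large $N$, all $n$ and every estimator,*
$$\sup_{f\in\mathcal B}P(|\hat\theta-\theta^*|\ge c\psi)\ge\tfrac14$$
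*in each of the following cases:*

*(i) the design is $\delta$-separated with $0\le\delta\le\gamma N^{-1/D}$, and $\psi=\psi_N(\delta)$;*

*(ii) the design is diffuse, $D\ge3$, and $\psi=\psi_N^{\rm sf}$;*

*(iii) the design is diffuse, $D=2$, and $\psi=N^{-\eta}\psi_N^{\rm sf}$ for any fixed $\eta>0$.*

*The constant may depend on the base pair, $\rho$, $A$ and $\eta$.*

*Proof.* Call $S_b=\{(x,\theta):|\theta-\theta_1|_\infty<b\}$ the slab at $\theta_1$. For small $b$, the cube $U$ contains at least $cb^{-q}$ points with disjoint slabs. For any design we can therefore choose a nonrandom $\theta_1\in U$ with
$$E\,\#(Z\cap S_b)\le CNb^q.\tag{3.3}$$
We make this choice whenever $b$ is specified.

*Step 1: a field that can imitate any outputs.* Let $\phi$ be smooth, supported in $(-1,1)^D$ and equal to one on $[-1/2,1/2]^D$. Define
$$w_{l\alpha}(z)=c_2r^s\,2^{-|\alpha|}\,\phi(z/r-l)\,(z/r-l)^\alpha .$$
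Here $\alpha$ is a multi-index with $|\alpha|<N$, and $l$ ranges over those points of $\mathbf Z^D$ for which the support meets $\Omega\times\Theta$. Put
$$
w=\sum_{l,\alpha}\xi_{l\alpha}w_{l\alpha},\qquad
g(x,\theta)=c_3b^s\chi(x)\varphi\Big(\frac{\theta-\theta_1}b\Big).
\tag{3.4}
$$

The supports have bounded overlap in $l$, and $\sum_\alpha2^{-|\alpha|}(1+|\alpha|)^{m+1}<\infty$. So the derivatives of $w$ of order $j\le m+1$ are bounded by $Cc_2r^{s-j}$. Conditions (a) and (b) hold for small $c_2,c_3$, and $\beta\asymp c_3b^{s-1}$. Fix $c_2$.

For a design point $z_i$, let $l$ be a lattice point nearest to $z_i/r$. Write $u=z/r-l$ and $u_j=z_j/r-l$, and let $\mathcal N_i=\{j\ne i:|z_j-z_i|<2\sqrt D\,r\}$. The function
$$
L_i(z)=\phi(u)\prod_{j\in\mathcal N_i}\frac{\langle u-u_j,u_i-u_j\rangle}{|u_i-u_j|^2}
$$
equals one at $z_i$. It vanishes at every other design point, because any such point in the support of $\phi(u)$ has its index in $\mathcal N_i$.

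The norm $\|\sum p_\alpha u^\alpha\|=\sum2^{|\alpha|}|p_\alpha|$ on polynomials is submultiplicative, and the $j$th factor above has norm at most $5Dr/|z_i-z_j|$. Thus $g(z_i)L_i$ is a combination of the $w_{l\alpha}$ whose coefficient vector $t_i$ satisfies
$$|t_i|\le\frac{|g(z_i)|}{c_2r^s}\prod_{j\in\mathcal N_i}\frac{5Dr}{|z_i-z_j|}.$$

The vector $t=\sum_it_i$ reproduces $g$ on $Z$. Vectors $t_i$ belonging to different lattice points are orthogonal. At most $1+\#\mathcal N_i\le2^{\#\mathcal N_i}$ design points share the lattice point of $z_i$. Consequently,
$$
|t|^2\le Cc_3^2\Big(\frac br\Big)^{2s}\sum_{i:\,z_i\in S_b}X_i,\qquad
X_i=\prod_{j\in\mathcal N_i}\frac{50D^2r^2}{|z_i-z_j|^2}.
\tag{3.5}
$$

In Steps 2 and 3 we take $r\le N^{-1/D}$ and, unless stated otherwise,
$$b=(r^{2s}/N)^{1/(2s+q)}.\tag{3.6}$$
Then $b\ge r^{1+d/(2s+q)}$. Since $(s-1)/(2s+q)<1/2$, we have $r^{s-1+d/2}=o(b^{s-1})$, so (c) holds for large $N$.

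*Step 2: separated designs.* For $\delta>0$, take $r=\delta/(2\sqrt D)$. Every $\mathcal N_i$ is empty, so $X_i=1$. By (3.3), (3.5) and (3.6), $E|t|^2\le Cc_3^2$. Condition (d) holds for small $c_3$, and Lemma 1 gives the third term of (2.2).

*Step 3: diffuse designs.* Take $r=N^{-1/D}$. For $0<p\le1$ with $2p<D$, let
$$H(z)=(50D^2r^2/|z|^2)^p\,1\{|z|<2\sqrt D\,r\}.$$
The singularity is integrable, so $\int H\le C/N$. Also $X_i^p\le\prod_{j\ne i}\{1+H(z_j-z_i)\}$. Expanding the product and using B2 gives
$$
E\big[1\{z_i\in S_b\}X_i^p\big]\le(2b)^q\sum_{k=0}^{N-1}\binom{N-1}kA^{k+1}\Big(\frac CN\Big)^k\le Cb^q .
$$
By (3.5) and subadditivity of the $p$th power,
$$E|t|^{2p}\le Cc_3^{2p}(b/r)^{2sp}Nb^q.\tag{3.7}$$

If $D\ge3$, take $p=1$. Then (3.6) yields (d) for small $c_3$, and $b^{s-1}=\psi_N^{\rm sf}$. This proves (ii).

If $D=2$, take $p<1$ and $b=(r^{2sp}/N)^{1/(2sp+q)}$. Condition (d) follows from (3.7) and $\min(1,|t|)\le|t|^p$. For $p$ close to one, (c) still holds and $b^{s-1}\ge N^{-\eta}\psi_N^{\rm sf}$. This proves (iii).

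*Step 4: bounds for all designs.* First take $w=0$, $g$ as in (3.4) and $b=c_4N^{-1/q}$, with $r$ small enough for (c). For small $c_4$, (3.3) shows that $g$ vanishes on $Z$ with probability at least $3/4$. The two laws of the data are then within $1/4$ in total variation, which is the only consequence of (d) used in Lemma 1. We obtain the second term of (2.2).

The first term follows Bakhvalov's random-bump argument. Take $b=r=(c_5/N)^{1/D}$. Place in $\Omega_0$ a number of order $r^{-d}$ of disjoint cubes of side $r$, each carrying a rescaled copy $\chi_l$ of $\chi$. Put
$$w_l=c_6r^s\chi_l(x)\varphi\Big(\frac{\theta-\theta_1}r\Big),\qquad g=K_1r^{d/2}\sum_lw_l .$$
Choose $c_6$ small and then $K_1$ large, independently of $c_5$, so that (a)–(c) hold for large $N$.

Let $t_l=K_1r^{d/2}$ if $w_l$ is nonzero at some design point, and $t_l=0$ otherwise. By (3.3),
$$E|t|^2\le CK_1^2r^dNr^q=CK_1^2c_5,$$
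so (d) holds for small $c_5$. Since $\beta\asymp N^{-(s-1+d/2)/D}$, this gives the first term of (2.2). Using the construction for the largest of the three terms completes (i). ∎

## 4. Procedures Attaining the Lower Bounds

The gradient of the criterion is
$$\nabla Q(\vartheta)=\int\nabla_\theta(f^2)(x,\vartheta)dx-2\int\zeta(x)\dot f(x,\vartheta)dx.$$
We estimate these integrals directly and then solve for a zero.

### 4.1. Estimating Weighted Gradients

Say that a design *has accuracy $\psi$* if, for every $\vartheta\in\Theta$, there is an estimator $\hat I_\vartheta(v,F)$, linear in $v$ and using $F$ only on $Z$, such that
$$
E\Big|\hat I_\vartheta(v,F)-\int v(x)\dot F(x,\vartheta)dx\Big|\le C\|F\|_{C^s}\,\psi .
\tag{4.1}
$$
This must hold uniformly in $\vartheta$, for all $F\in C^s$ and all random weights $v$ that are independent of the design and satisfy $\sup_xEv(x)^2\le1$. In the proofs we take $\|F\|_{C^s}\le1$.

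A dyadic scale is a number $2^{-j}$. Dyadic cubes are taken half-open, so that they form nested partitions. All polynomials in this subsection have degree at most $m$.

Let $\Theta_r$ be the dyadic cube of side $r$ containing $\vartheta$. Represent the map $p\mapsto\nabla p(\vartheta)$ on polynomials in the inner product of $L_2(\Theta_r)$. This gives a vector kernel $k_r$ supported on $\Theta_r$, with $\int k_rp=\nabla p(\vartheta)$. Scaling and Taylor's formula give
$$
|k_r|\le Cr^{-q-1},\qquad\Big|\int k_r(\theta)F(x,\theta)d\theta-\dot F(x,\vartheta)\Big|\le Cr^{s-1}.
\tag{4.2}
$$

Our first estimator uses half of the runs to build a control variate, as in Oates, Girolami and Chopin (2017).

**Proposition 1.** *For large $N$, a uniform random sample and a random Latin hypercube both have accuracy $\psi_N^{\rm sf}$.*

*Proof.* Choose dyadic scales $h\asymp N^{-1/D}$ and $b\asymp(h^{2s}/N)^{1/(2s+q)}$ with $b\le h$. Then $b^{s-1}\asymp\psi_N^{\rm sf}$. Put $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$.

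*The control variate.* By Markov's inequality for polynomials, there is an integer $M$ with the following property. If one point is selected from each of the $M^D$ equal subcubes of a cube, every polynomial is bounded on the cube by twice its largest modulus at those points. The least squares polynomial at these points then approximates $F$ within $CR^s$ on a cube of side $R$.

For each dyadic cell $B$ of side $h$, take the smallest dyadic cube containing $B$ whose $M^D$ subcubes each contain one of the first $N_1$ runs. Let $R_B$ be its side, and let $\hat F$ on $B$ be the resulting polynomial. If no such cube exists, set $R_B=1$ and $\hat F=0$ on $B$. In either case $|F-\hat F|\le CR_B^s$ on $B$.

A cube of side $t/M$, with $t\ge h$, misses the first $N_1$ runs with probability at most $\exp(-cNt^D)$. This is immediate for independent points. For a Latin hypercube and large $N$, the cube contains a box of whole strata with sides $p_k\ge t/(2M)$. Let $T_k$ count the runs among the first $N_1$ whose first $k$ coordinates fall in these sides. Given the earlier permutations, $T_k$ is hypergeometric. Sampling without replacement gives no larger expectations of convex functions than sampling with replacement (Hoeffding, 1963, Theorem 4), so
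$$E(u^{T_k}\mid T_{k-1})\le(1-p_k+p_ku)^{T_{k-1}},\qquad0<u\le1.$$
Iterating and letting $u\to0$ gives $P(T_D=0)\le(1-\prod_kp_k)^{N_1}$, as required. Summing over dyadic scales yields $ER_B^{2s}\le Ch^{2s}$.

*The estimator.* Define
$$\hat I_\vartheta(v,F)=\int vk_b\hat F\,dz+\frac1{N_2}\sum_{i>N_1}\{vk_b(F-\hat F)\}(z_i).$$
Let $\varpi$ be the density of a remaining run given the first $N_1$. For independent points, $\varpi=1$. For a Latin hypercube, the remaining runs form a Latin hypercube on the product of the unused strata, where $\varpi=(N/N_2)^D\le2^D$.

A Latin hypercube average of size $N_2$ has variance at most that of one term divided by $N_2-1$ (Owen, 1997). For either design, the expected variance of $\hat I_\vartheta$ given $v$ and the first $N_1$ runs is therefore at most
$$CN^{-1}h^{2s}b^{-q-2}\asymp b^{2s-2}.$$
By (4.2), it remains to bound the conditional bias
$$T=\int(\varpi-1)vk_b(F-\hat F)\,dz,$$
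which is nonzero only for the Latin hypercube.

*The conditional bias.* We have $E\varpi(z)=1$, and $E\varpi(z)\varpi(z')$ is a product over coordinates. A factor equals $N/N_2$ if the two coordinates share a stratum, and $N(N_2-1)/\{N_2(N-1)\}$ otherwise. Hence
$$
|{\rm Cov}(\varpi(z),\varpi(z'))|\le C/N+C\,1\{z,z'\text{ share a stratum in some coordinate}\}.
\tag{4.3}
$$

Only $h^{-d}$ cells meet $\Omega\times\Theta_b$. On each, $F-\hat F$ is a combination of a bounded number of nonrandom functions $\phi$ with $|\phi|\le1$, namely the normalized Taylor remainder and the rescaled monomials. The coefficients are bounded by $CR_B^s$.

The box $B\cap(\Omega\times\Theta_b)$ has volume $h^db^q$ and all sides at least $b$. By (4.3),
$$E\Big|\int_B(\varpi-1)vk_b\phi\Big|^2\le\frac{Cb^{-2q-2}(h^db^q)^2}{Nb}.$$
Applying the Cauchy–Schwarz inequality in each cell and summing,
$$E|T|\le Ch^sb^{-1}(Nb)^{-1/2}\le Ch^sb^{-1}(Nb^q)^{-1/2}\asymp b^{s-1}.$$
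This proves (4.1). ∎

The next design uses the multilevel decomposition of Heinrich and Sindambiwe (1999). Separation creates an extra difficulty: fixed interpolation nodes would exclude their neighborhoods from sampling and so cause bias. We let the nodes give way at random.

**Proposition 2.** *Let $0\le\delta\le\gamma N^{-1/D}$. For large $N$, there is a $\delta$-separated design with accuracy $\psi_N(\delta)$ if $s\ne1+q/2$, and with accuracy $\psi_N(\delta)\log N$ if $s=1+q/2$. Every point of $\Omega\times\Theta$ lies within $CN^{-1/D}$ of this design.*

*Proof.* Cut each dyadic cube $B$ of side $r$ into halves $B^-$ and $B^+$ across the first $x$-axis. In each half, divide every edge into $m+2$ equal parts and take the $(m+1)^D$ interior grid nodes. These are at least $\gamma r$ from one another and from the boundary of the half.

Let $T_B^\pm F$ be the least squares polynomial on the grid of $B^\pm$. It is within $Cr^s$ of $F$ on all of $B$. Define $P_rF=T_B^\mp F$ on $B^\pm$. Thus $P_rF(z)$ uses only the half that does not contain $z$.

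Let $h$ be the smallest dyadic scale with $3(m+1)^Dh^{-D}\le N$. Put $r_j=2^{-j}h$ for $0\le j\le J$, where $J$ is the last index with $r_J\ge\max(\delta/\gamma,N^{-1/q})$. Choose a dyadic scale
$$r_{J+1}=b\asymp(r_J^{2s}/N)^{1/(2s+q)},\qquad b\le r_J.$$
Define
$$F_j=P_{r_j}F-P_{r_{j-1}}F\quad(1\le j\le J),\qquad F_{J+1}=F-P_{r_J}F.$$
Then $|F_j|\le Cr_{j-1}^s$. Put $\lambda_j=r_{j-1}^sr_j^{-1-q/2}$ and $\lambda=\sum_{j=1}^{J+1}\lambda_j$.

*The design.* Independently, each cell $B$ of side $h$ draws:

- a mode $\omega_B$, uniform on $\{-,0,+\}$;
- a level $j_B$, with probabilities $\lambda_j/\lambda$;
- if $\omega_B\ne0$, a point $z_B$ uniform on $B^{\omega_B}$.

Call $B$ *active* if $\omega_B\ne0$ and all $\nu_B\le3^D-1$ cells touching it have mode 0. In mode 0, run both grids of $B$. In mode $\pm$, run the grid of $B^\mp$. In an active cell, also run the points needed to evaluate $F_{j_B}(z_B)$.

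Each cell receives at least one and at most $3(m+1)^D$ runs. Every grid used lies in a half-cube containing no other design point, so each node is at least $\gamma r_J\ge\delta$ from every other run. The remaining runs are points $z_B$ in active cells. These cells do not touch, so such points are at least $h$ apart. The design is therefore $\delta$-separated.

*The estimator.* On $B$, put
$$
\hat F=\begin{cases}T_B^\mp F,&\omega_B=\pm,\\ 3P_hF-T_B^+F-T_B^-F,&\omega_B=0.\end{cases}
$$
Then $E\hat F=P_hF$ and $|\hat F-P_hF|\le Ch^s$. Define
$$
\hat I_\vartheta(v,F)=\int vk_h\hat F\,dz+\sum_{B\text{ active}}\frac{3^{\nu_B+1}h^D\lambda}{2\lambda_{j_B}}\{vk_{r_{j_B}}F_{j_B}\}(z_B).
$$

A cell is active with probability $2\cdot3^{-\nu_B-1}$, and then $z_B$ is uniform on $B$. Hence
$$E(\hat I_\vartheta\mid v)=\int vk_hP_hF+\sum_{j=1}^{J+1}\int vk_{r_j}F_j=\int vk_bF.$$
The sum telescopes because $P_{r_{j-1}}F(x,\cdot)$ is a polynomial on $\Theta_{r_{j-1}}$, and $k_{r_j}$ and $k_{r_{j-1}}$ give it the same integral. By (4.2), the bias is $O(b^{s-1})$, and $b^{s-1}\le C\psi_N(\delta)$.

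Given $v$, the contribution of a cell is independent of those of all but at most $5^D$ cells. Summing variances bounds the expected conditional variance by
$$
Ch^{-d}h^{2(s-1+d)}+Ch^D\sum_j\frac\lambda{\lambda_j}r_{j-1}^{2s}r_j^{-q-2}\le Ch^{2s-2+d}+\frac{C\lambda^2}N.
$$

Now $N^{-1/2}\lambda_{J+1}\asymp b^{s-1}$. The terms $\lambda_1,\dots,\lambda_J$ form a geometric sequence with ratio $2^{-(s-1-q/2)}$. If this ratio is not one, their sum is at most
$$C(h^{s-1-q/2}+r_J^{s-1-q/2})\le C(h^{s-1-q/2}+\lambda_{J+1}).$$
Thus $N^{-1/2}\lambda\le C(h^{s-1+d/2}+b^{s-1})\le C\psi_N(\delta)$. If the ratio is one, the bound gains a factor $J+1=O(\log N)$. ∎

### 4.2. Asymptotic Expansion

**Theorem 2.** *Let $n,N\to\infty$. Use one of the designs in Propositions 1 and 2, drawn independently of the physical data, and let $\psi$ be its stated accuracy. There is an estimator such that, uniformly over $\mathcal P(L)$,*
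$$\hat\theta-\theta^*=\ell_n(\zeta,f)+o_p(n^{-1/2})+O_p(\psi).$$

*Proof.* All bounds below are uniform over $\mathcal P(L)$. Put $\varepsilon=n^{-1/2}+\psi$.

*Step 1: the physical data.* Since $\mu>d/2$, the admissible $\zeta$ are bounded and equicontinuous. From the first $n_0=\lfloor\sqrt n\rfloor$ observations, form cellwise averages on a dyadic grid with of order $n^{1/4}$ cells. Use zero in empty cells, and truncate at the common bound for $|\zeta|$. The resulting $\tilde\zeta$ satisfies $E\|\tilde\zeta-\zeta\|_{L_2}^2\to0$.

Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\mu\rceil$, on a dyadic grid with of order $n$ cells. Then $\Pi\tilde\zeta=\tilde\zeta$, and $\|\zeta-\Pi\zeta\|_{L_2}\le Cn^{-\mu/d}$ (Dupont and Scott, 1980). Its kernel satisfies $\int|\Pi(x,x')|dx'\le C$ and $\int\Pi(x,x')^2dx'\le Cn$. Therefore
$$\hat\zeta=\tilde\zeta+\frac1{n-n_0}\sum_{i>n_0}\{y_i-\tilde\zeta(x_i)\}\Pi(\cdot,x_i)$$
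has $\sup_xE\hat\zeta(x)^2\le C$.

Let $g=\dot f(\cdot,\vartheta)$ and $H=(\zeta-\tilde\zeta)\Pi g$. Then
$$
\int(\hat\zeta-\zeta)g=\frac1{n-n_0}\sum_{i>n_0}\Big\{e_i\Pi g(x_i)+H(x_i)-\int H\Big\}+\int(\Pi\zeta-\zeta)g.
$$
Since $g$ is Lipschitz, $\|\Pi g-g\|_{L_2}\to0$. Also $E\|H\|_{L_2}^2\to0$, and the last integral is $o(n^{-1/2})$. So the left side equals $n^{-1}\sum_{i\le n}e_ig(x_i)$ up to a term whose root mean square is $o(n^{-1/2})$.

Set $\hat G(\vartheta)=\hat I_\vartheta(1,f^2)-2\hat I_\vartheta(\hat\zeta,f)$. By (4.1),
$$
\hat G(\vartheta)-\nabla Q(\vartheta)=-\frac2n\sum_{i=1}^ne_i\dot f(x_i,\vartheta)+R(\vartheta),\qquad\sup_\vartheta E|R(\vartheta)|\le C\psi+o(n^{-1/2}).
\tag{4.4}
$$
In particular, $E|\hat G(\vartheta)-\nabla Q(\vartheta)|\le C\varepsilon$.

*Step 2: a starting point.* Choose measurably an interpolant $\tilde f$ of the computer outputs with $\|\tilde f\|_{C^s}\le L$. The fill distance of the design tends to zero in probability, and the Hölder ball is compact in $C^2$. Hence $\|\tilde f-f\|_{C^2}=o_p(1)$.

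Let $\tilde\theta$ minimize $\|\tilde\zeta-\tilde f(\cdot,\theta)\|_{L_2}^2$, and let $\tilde V$ be the Hessian there, replaced by the identity if singular. By A2 and A3, $\tilde\theta-\theta^*=o_p(1)$ and $\tilde V-V=o_p(1)$.

The eigenvalues of $V$ are at least $2/L$, and $\nabla^2Q$ is uniformly Hölder continuous. We can thus fix $a_0\le1/L$ such that, with probability tending to one, $|\tilde\theta-\theta^*|\le a_0/2$, $\|\tilde V^{-1}\|\le L$ and
$$
|\vartheta-\tilde V^{-1}\nabla Q(\vartheta)-\theta^*|\le\tfrac14|\vartheta-\theta^*|\quad\text{whenever }|\vartheta-\theta^*|\le a_0.
\tag{4.5}
$$

*Step 3: Newton steps on grids.* The bound (4.4) holds only at nonrandom points. We therefore repeat Le Cam's discretization device (van der Vaart, 1998, Section 5.7) at successively finer scales.

Let $a_j=2^{-j}a_0$. Let $[\cdot]_j$ denote rounding to a regular grid in $\Theta$ with mesh of order $a_j$ and covering radius at most $a_j/4$. Define
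$$\vartheta_0=[\tilde\theta]_0,\qquad\vartheta_{j+1}=[\vartheta_j-\tilde V^{-1}\hat G(\vartheta_j)]_{j+1}.$$
Choose a nonrandom $\Lambda\to\infty$ so slowly that $\Lambda\|\tilde V-V\|=o_p(1)$ and $\Lambda(\Lambda\varepsilon)^{\min(s-2,1)}\to0$. Stop at the last index $j_*$ with $a_{j_*}\ge\Lambda\varepsilon$.

Let $\Gamma_j$ be the set of points of the $j$th grid within $a_j$ of $\theta^*$. It is nonrandom and has bounded cardinality. By Markov's inequality, we have $|\hat G-\nabla Q|\le a_j/(8L)$ on $\Gamma_j$ for all $j\le j_*$, except with probability at most
$$\sum_{j\le j_*}C\varepsilon/a_j\le C/\Lambda.$$
When these bounds and (4.5) hold, $\vartheta_j\in\Gamma_j$ implies
$$|\vartheta_{j+1}-\theta^*|\le a_j/4+a_j/8+a_j/8=a_{j+1}.$$
By induction, $\vartheta_{j_*}\in\Gamma_{j_*}$ with probability tending to one.

Finally, put $\hat\theta=\vartheta_{j_*}-\tilde V^{-1}\hat G(\vartheta_{j_*})$. Since $a_{j_*}<2\Lambda\varepsilon$, Taylor's formula and the choice of $\Lambda$ give
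$$\hat\theta-\theta^*=-\tilde V^{-1}(\hat G-\nabla Q)(\vartheta_{j_*})+o_p(\varepsilon).$$
Apply (4.4) at each of the boundedly many points of $\Gamma_{j_*}$. These points tend to $\theta^*$, so replacing them by $\theta^*$ in the sum in (4.4) costs $o_p(n^{-1/2})$. The expansion follows. ∎

## 5. Run Sizes for Efficient Calibration

**Theorem 3.** *Let $L$ be sufficiently large, and let $N=N_n\to\infty$. Consider either of the following settings.*

*(i) The design is a random Latin hypercube or a uniform random sample, independent of the physical data, $D\ge3$, and $\psi=\psi_N^{\rm sf}$.*

*(ii) The design may be chosen among all $\delta$-separated one-stage designs, where $0\le\delta\le\gamma N^{-1/D}$, $s\ne1+q/2$, and $\psi=\psi_N(\delta)$.*

*An efficient estimator exists if and only if $\sqrt n\,\psi\to0$. If the errors are normal, the minimax rate over $\mathcal P(L)$ is $n^{-1/2}+\psi$: some procedure has error of this order in probability, uniformly over the class, and none has error of smaller order.*

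*Proof.* The positive assertions follow from Theorem 2. For the negative ones, let $\theta_0$ be the center of $\Theta$ and take
$$f_0(x,\theta)=\sum_{j=1}^q\theta^{(j)}\cos(j\pi x^{(1)}),\qquad\zeta_0=f_0(\cdot,\theta_0)+1,$$
where superscripts denote coordinates. Here $Q(\theta)=1+|\theta-\theta_0|^2/2$, so the pair is regular and imperfect. For large $L$, Theorem 1 applies within $\mathcal P(L)$ and gives the lower bound $\psi$. With normal errors, varying $\theta_0$ gives a normal linear model, and hence the lower bound $n^{-1/2}$.

Now suppose that $\hat\theta$ is efficient but $\sqrt n\,\psi\ge c$ along a subsequence. In each construction for Theorem 1, $\|w\|_{C^2}+\|g\|_{C^2}\to0$ because $s>2$. Thus $\theta^*$, $V$ and $\dot f$ at $f=f_1+w+\tau g$ differ by $o(1)$ from their values at $f_1$. It follows that
$$\ell_n(\zeta_0,f)-\ell_n(\zeta_0,f_1)=o_p(n^{-1/2})$$
uniformly over these $f$.

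The quantity $\ell_n(\zeta_0,f_1)$ can be computed from the data, since $e_i=y_i-\zeta_0(x_i)$. By (2.1), the estimator $\hat\theta-\ell_n(\zeta_0,f_1)$ has error $o_p(\psi)$ uniformly over the construction. This contradicts the lower bound proved for it. ∎

In setting (i), the criterion reads $N/n^{\kappa_{\rm sf}}\to\infty$. The necessity argument uses only Theorem 1, so the same requirement applies to every design with separation of order $N^{-1/D}$, for all $D$ and all $s>2$. In setting (ii) with $\delta=0$, the criterion reads $N/n^{\kappa_{\rm opt}}\to\infty$. Table 1 evaluates these exponents.

**Table 1.** Exponents $\kappa$ in the requirement $N\gg n^\kappa$, for $s=3$ and $q=2$.

| $d$ | Condition C2 | Random Latin hypercube | Best one-stage design |
|---|---|---|---|
| 2 | 1 | 4/5 | 2/3 |
| 6 | 2 | 8/7 | 4/5 |
| 16 | 9/2 | 3/2 | 9/10 |
| $d\to\infty$ | $\infty$ | 2 | 1 |

With six control variables, a Latin hypercube needs more computer runs than physical trials, whereas a clustered design needs fewer. Both exponents stay bounded as $d$ grows, unlike the exponent for C2.

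Formula (2.2) also says how close some runs must be. For $s>1+q/2$, the best one-stage rate is attainable under B1 exactly when
$$\delta=O(N^{-a/D}),\qquad a=1+\frac{d(q+2)}{4s(s-1)}.$$
In the row $d=6$, this means distances of order $N^{-1/4}$ or less, against a space-filling spacing of $N^{-1/8}$.

## 6. Concluding Remarks and Open Questions

For Hölder computer models, efficient calibration needs polynomially fewer runs than the uniform emulator conditions suggest. How many fewer depends on the local geometry of the design. The optimal error (2.2) is nondecreasing in the minimum distance between runs, the very quantity that the maximin criterion makes large. When $D\ge3$, the close pairs that arise by chance in a Latin hypercube do not improve on the rate for well-separated designs.

Two boundary cases are not fully settled. For Latin hypercubes and uniform samples with $d=q=1$, we obtain the exact exponent, but our bounds differ by a factor $N^\eta$ for arbitrarily small $\eta>0$. For separated designs with $s=1+q/2$, they differ by a logarithm.

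The results concern one-stage designs and isotropic smoothness. A sequential design can concentrate its later runs near $\theta^*$, so (3.3) does not apply to it. Finally, the design of Proposition 2 was built to establish a rate, and our bounds for it have constants that grow quickly with $D$. Finding clustered designs that realize the gain at moderate run sizes is a natural next problem.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015), 502–516.

Damblin, G., Barbillon, P., Keller, M., Pasanisi, A. and Parent, É. (2018). Adaptive numerical designs for the calibration of computer codes. *SIAM/ASA J. Uncertain. Quantif.* **6**, 151–179.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**, 441–463.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity* **15**, 317–341.

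Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Johnson, M. E., Moore, L. M. and Ylvisaker, D. (1990). Minimax and maximin distance designs. *J. Statist. Plann. Inference* **26**, 131–148.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. Ser. B* **63**, 425–464.

Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* **91**, 2715–2738.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21**, 239–245.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. Ser. B* **79**, 695–718.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34**, 1884–1910.

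Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348–1360.

Sürer, Ö. (2026). Active learning for data-efficient calibration of stochastic simulation models. arXiv:2607.28874.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* **43**, 2331–2352.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, Q. and Wang, W. (2024). Sobolev calibration of imperfect computer models. arXiv:2404.00630.

Zhu, Z. and Stein, M. L. (2005). Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* **134**, 583–603.
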